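# Characterizing Node-Level Group Fairness in Oblique Decision Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair decision trees are often trained by constraining each node rather than the final prediction. We determine when this costs accuracy. Consider $K$ protected groups with inputs in a set $M\subseteq\mathbb R^D$. We prove that oblique trees with arbitrarily small disparity at every node can approximate every fair classifier, under every distribution, if and only if each mixture of $K$ points of $M$ is determined by its mean. When this condition holds, such trees recover the entire accuracy-fairness trade-off. When it fails, some perfectly fair labeling is out of reach for forests of every size. For generic embeddings of $d$-dimensional data, the transition occurs exactly at $D=2K(d+1)-1$. If every $2K$ examples are linearly separable with margin $\kappa$, we construct trees of height $O(D\log(2D/\kappa))$ that compute a fair labeling without error and are exactly fair at every node. This height is optimal for $\kappa\le 1/D$, even for labelings that an unconstrained tree computes with three leaves.

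## 1 Introduction

Group fairness criteria such as demographic parity constrain the final output of a model. A decision tree builds that output from local decisions, so it is natural to make each of them fair. This idea underlies fair splitting criteria (Kamiran et al., 2010; Zhang & Ntoutsi, 2019). It is also the basis of Aranyani (Basu Roy Chowdhury et al., 2024), an online oblique forest that keeps running statistics at its nodes in place of past samples. A tree whose whole decision path is fair has a further advantage: it stays fair when it is pruned or when its leaves are relabeled.

It has been unclear whether this approach can reach the best fair accuracy. Basu Roy Chowdhury et al. bound demographic parity under a pairwise node condition which, as they observe, pushes the nodes toward constant outputs. They therefore train with a weaker condition, which carries no such guarantee. Other work shows that local parity implies global parity (Emelianov et al., 2019; Quintanilla & Van Horebeek, 2025). The difficult direction is the converse: *can a fair classifier be decomposed into linear decisions that are each fair?*

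In this paper, we answer this question with a necessary and sufficient condition on the input representation. We locate the embedding dimension at which the condition becomes generic, and we give matching bounds on the required height. On a suitable representation, node-level fairness costs no accuracy, but it can cost an exponential factor in size.

The paper proceeds as follows. (a) We recall oblique trees (Section 2). (b) We define node-level fairness and outline our construction in the offline and online settings (Section 3). (c) We state the characterization, the dimension threshold and the height bounds (Section 4). (d) We discuss earlier work (Section 5). All proofs are in Appendix A.

## 2 Oblique Decision Trees

Fix an activation $g:\mathbb R\to[0,1]$ that is continuous, nondecreasing and log-concave, with $g(-t)=1-g(t)$ and $\lim_{t\to\infty}g(t)=1$. The sigmoid is one example. We call $g$ *saturating* if it attains the value 1, as does the ramp $g(t)=\min\{1,\max\{0,(1+t)/2\}\}$.

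**Definition 1** (Soft-routed oblique tree). A tree $\mathcal T$ is a finite binary tree with a gate $n_v(x)=g(\langle w_v,x\rangle+b_v)$ at each internal node $v$ and a value $\theta_l\in[0,1]$ at each leaf $l$. An input $x$ moves left from $v$ with probability $n_v(x)$. Let $p_v(x)$ be the probability that it reaches $v$. The tree accepts $x$ with probability $F(x)=\sum_l p_l(x)\theta_l$.

A forest averages several trees. We regard it as one tree whose top gates are constant and select a member at random. Statements about all trees therefore cover all forests.

## 3 Node-Level Fairness

### 3.1 Problem Formulation

The protected attribute $a$ takes $K\ge2$ values, and the tree does not observe it. Group $k$ has input law $\mu_k$ on a Borel set $M\subseteq\mathbb R^D$. We write $\mu_k(f)=\int f\,d\mu_k$. A *classifier* is a Borel function $f:M\to[0,1]$, and a *labeling* is a classifier with values in $\{0,1\}$. Define
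$$\mathrm{DP}(f)=\max_k\mu_k(f)-\min_k\mu_k(f),\qquad \mathrm{err}(\mathcal T,f)=\frac1K\sum_k\mu_k(|F-f|).$$

Aranyani asks that $\mu_k(n_v)$ be the same for all $k$. This does not control DP. For example, let two groups be uniform on the two diagonals of $\{\pm1\}^2$. A tree that tests $x_1$ and then $x_2$ meets every such constraint, yet it identifies the group. We therefore condition on reaching the node.

**Definition 2** (Node gap and path disparity). The *gap* of an internal node $v$ is
$$\mathrm{gap}(v)=\max_k\frac{\mu_k(p_vn_v)}{\mu_k(p_v)}-\min_k\frac{\mu_k(p_vn_v)}{\mu_k(p_v)}.$$
We set the gap to 0 if no group reaches $v$, and to 1 if only some groups do. The *path disparity* of the tree is
$$\Delta(\mathcal T)=1-\sum_l\min_k\mu_k(p_l).$$

For two groups, $\Delta$ is the total variation distance between the laws of their decision paths. Lemma 1 shows that small path disparity and small node gaps are closely tied.

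### 3.2 Offline Setting

Suppose we want to reproduce a classifier $f$. Write $f_1=f$ and $f_0=1-f$. A fair split can do permanent harm, for instance by pairing the accepted members of one group with the rejected members of another. To prevent this, we keep every node *balanced*:
$$\big(\mu_k(p_vf_z)\big)_{k\le K}\ \text{ is a scalar multiple of }\ \big(\mu_k(f_z)\big)_{k\le K},\qquad z=0,1.\tag{1}$$

Condition (1) amounts to $2K-2$ linear constraints on $p_v$. By the Borsuk–Ulam theorem, every $(2K-1)$-dimensional space of directions contains a balanced split. We use such splits until the region at each leaf is close to an affine subspace of dimension $2K-2$. The remaining problem involves only $2K$ points at a time.

### 3.3 Online Setting

As in Aranyani, the learner receives $x_t$, predicts, and then receives the group $a_t$ and the label $y_t$. It may not store samples. When $y_t=f(x_t)$, the balance of a candidate split can be tested with $2K$ running averages. The construction can therefore be carried out in one pass (Proposition 1).

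## 4 Theoretical Analysis

We first relate the three measures of unfairness (proof in Appendix A.2).

**Lemma 1** (Local and Global Parity). *Every tree of height $h$ satisfies*
$$\mathrm{DP}(F)\le\Delta(\mathcal T)\le h\max_v\mathrm{gap}(v),$$
*and $\Delta(\mathcal T)=0$ if and only if all gaps vanish. Conversely, for $\epsilon\in(0,1)$, the tree can be pruned so that all gaps are at most $\epsilon$, while $F$ changes by at most $2K\Delta(\mathcal T)/\epsilon$ in each $L^1(\mu_k)$.*

The next lemma supplies the balanced splits (proof in Appendix A.3). Let $B$ denote the closed unit ball, and call an affine subspace of dimension at most $r$ an *$r$-flat*.

**Lemma 2** (Balanced Localization). *Let $\nu_1,\dots,\nu_r$ be finite signed measures on $B\subset\mathbb R^D$, each of total mass zero, and let $\rho,\delta\in(0,1)$. There are a tree of height $O(D\log(2D/\rho))$ and compact convex sets $C_l$, one for each leaf, such that:*

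1. *$\nu_j(p_v)=0$ for every $j$ and every node $v$;*
2. *each $C_l$ lies within distance $\rho$ of an $r$-flat;*
3. *$\sum_l p_l(x)\mathbf 1\{x\notin C_l\}\le\delta$ for every $x\in B$.*

*The constant in the height is absolute. If $g$ is saturating, we may take $\delta=0$.*

Our main result depends on the following property of the representation.

**Definition 3** ($K$-identifying set). The set $M$ is *$K$-identifying* if distinct probability measures on $M$, each supported on at most $K$ points, have distinct means.

For two groups, this says that no three points of $M$ are collinear and no two chords of $M$ cross.

**Theorem 1** (Characterization).

*(a) Suppose $M$ is $K$-identifying. For all group laws on $M$, every classifier $f$ and every $\epsilon>0$, some tree satisfies*
$$\mathrm{err}(\mathcal T,f)\le\epsilon,\qquad \Delta(\mathcal T)\le\mathrm{DP}(f)+\epsilon.$$
*If $\mathrm{DP}(f)=0$, we may also require every node gap to be at most $\epsilon$.*

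*(b) Suppose $M$ is not $K$-identifying. There are group laws on $M$ and a labeling $f$ with $\mathrm{DP}(f)=0$ such that every tree satisfies*
$$K\,\mathrm{err}(\mathcal T,f)+\Delta(\mathcal T)\ge\tfrac12.$$
*If $M$ contains three collinear points, they can be chosen so that $\mathrm{err}(\mathcal T,f)+\Delta(\mathcal T)\ge\frac12$.*

The proof is in Appendix A.4. Part (a) needs no regularity of the laws or of $f$. It applies to every point of the optimal accuracy-fairness curve, so moving the constraint from the prediction to the whole path leaves the closure of that curve unchanged. Part (b) holds for every height, ensemble size and training method. With three collinear points, node-level fairness can reduce a perfectly solvable fair task to random guessing.

Next, we determine which representations fall on each side (proof in Appendix A.5).

**Theorem 2** (Dimension Threshold). *Let $d\ge1$, and give $C([0,1]^d,\mathbb R^D)$ the uniform norm.*

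*(a) If $D\ge2K(d+1)-1$, a residual set of maps send every $2K$ distinct points to affinely independent points. Their images are $K$-identifying.*

*(b) If $D<2K(d+1)-1$, an open dense set of maps have images that are not $K$-identifying.*

*(c) The image of $[0,1]^d$ under all monomials of degree at most $q$, where $q\ge1$, is $K$-identifying if and only if $q\ge2K-1$.*

For two groups, the thresholds are dimension $4d+3$ and degree three. Neural encoders occur on both sides. Amir et al. (2023) show that almost every layer $u\mapsto\sigma(Au+b)$ of width $2K(d+1)+1$, with $\sigma$ analytic and not a polynomial, distinguishes all signed measures with at most $K$ atoms by their integrals. Theorem 1(a) thus applies after one random layer. In contrast, the image of a cube under a nonconstant ReLU network contains a segment, so Theorem 1(b) applies to it.

Under a margin condition, we obtain exact fairness and an explicit height.

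**Definition 4** (Local separability). A labeling $f$ is *$(2K,\kappa)$-separable* if $\mathrm{dist}(\mathrm{conv}\,S,\mathrm{conv}\,T)\ge\kappa$ for all nonempty $S\subseteq f^{-1}(1)$ and $T\subseteq f^{-1}(0)$ with $|S|+|T|\le2K$.

This is far weaker than linear separability. If every $2K$ points of $M$ are affinely independent and both classes are compact, it holds for some $\kappa>0$ by compactness. For two groups, it covers every labeling of every finite set in general position in dimension at least three.

**Theorem 3** (Exact Node-Level Fairness). *Let $f$ be $(2K,\kappa)$-separable on $M\subseteq B$, with $\kappa\in(0,1]$. Let $d\ge1$ be such that $(3/s)^d$ balls of radius $s$ cover $M$ for every $s\in(0,1]$; the choice $d=D$ is always valid. Suppose $g$ is saturating. For all group laws on $M$, there is a tree of height*
$$O\big(\min\{D,Kd\}\,\log(2D/\kappa)\big)$$
*with $F=f$ on $M$, whose leaf is independent of $a$ given $f(x)$. Hence $\Delta(\mathcal T)=\mathrm{DP}(f)$, and if $\mathrm{DP}(f)=0$ then every node gap is zero.*

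*For general $g$ and every $\epsilon>0$, the same height gives $\sup_M|F-f|\le\epsilon$ and $\Delta(\mathcal T)\le\mathrm{DP}(f)+\epsilon$.*

The proof is in Appendix A.6. These trees may have exponentially many leaves. The next result shows that fairness alone can force this (proof in Appendix A.7).

**Theorem 4** (Size Lower Bound). *For all sufficiently large $D$ and all $\kappa\in(0,1/32]$, there are two group laws on a finite set $M\subset B$ and a $(4,\kappa)$-separable labeling $f$ with $\mathrm{DP}(f)=0$ such that:*

1. *$f$ is computed by a hard axis-aligned tree with three leaves;*
2. *every forest whose members each have at most $\kappa^{-D/16}$ leaves satisfies $\mathrm{err}+\Delta\ge0.49$.*

Height $\Omega(D\log(1/\kappa))$ is therefore necessary, which matches Theorem 3 when $\kappa\le1/D$. Adding more shallow trees does not help.

Finally, node-level statistics suffice to learn the construction (proof in Appendix A.8).

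**Proposition 1** (Online Construction). *Let $g$ be the ramp, let $f$ be as in Theorem 3 with $\kappa$ known, and let $\epsilon,\delta\in(0,1/2)$. Suppose the stream is i.i.d., $y_t=f(x_t)$, and each group has probability at least $\pi$. There is a one-pass learner that keeps $O(D+K)$ numbers per node and no samples, with the following guarantee. After*
$$(2D/\kappa)^{O(KD)}\,\epsilon^{-O(K)}\,\pi^{-1}\log(1/\delta)$$
*rounds in expectation, it outputs a tree of height $O(D\log(2D/\kappa))$. With probability at least $1-\delta$, this tree has $\mathrm{err}\le\epsilon$ and $\Delta\le\mathrm{DP}(f)+\epsilon$.*

## 5 Related Works

**Fairness.** Dwork & Ilvento (2019) show that separately fair components need not compose, and the example in Section 3.1 is of this kind. Emelianov et al. (2019) introduce local fairness and its price for multistage selection, where the restrictions come from budgets and from the order in which features arrive. Definition 2 is the tree analogue of their notion. Quintanilla & Van Horebeek (2025) prove that local statistical parity in a tree implies global parity. Jovanović et al. (2023) certify the fairness of downstream classifiers through the distribution of leaves. To our knowledge, no earlier work characterizes when locally fair linear splits can reproduce all fair classifiers, or bounds the size that this requires.

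**Balanced partitions and embeddings.** Musin (2026) studies trees whose ham-sandwich cuts halve each label class, with a classifier at each leaf. Our construction has the same two-stage form. Bisecting while preserving an integral, until the pieces are thin, is the localization method of Payne & Weinberger (1960), Gromov & Milman (1987) and Lovász & Simonovits (1993). Fradelizi & Guédon (2006) treat several constraints. Lemma 2 is a quantitative version for soft gates, and it uses the inflated-volume potential of Liu et al. (2021). Theorem 3 uses the argument behind Kirchberger's theorem (1903). The point count in Lemma 3 below is the linear case of the van Kampen–Flores theorem (see Matoušek, 2003). Definition 3 is the moment injectivity of Amir et al. (2023), restricted to probability measures. Theorem 2(a) is the classical genericity of regular embeddings (Boltyanskii et al., 1960), and we include its short proof.

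## 6 Conclusion

One geometric property of the representation decides whether demographic parity can always be enforced node by node without losing accuracy. Generic embeddings of sufficient dimension have this property, but the required trees can be exponentially large. Two limitations remain. Without a margin, Theorem 1 allows an arbitrarily small slack and gives no bound on size. Also, the online learner searches exhaustively, and its guarantee concerns only the final tree. Finding conditions under which gradient methods reach such trees is a natural next step.

## A Theoretical Proofs

### A.1 Standard Results and Notation

We use the following classical results.

- **Borsuk–Ulam.** A continuous odd map $S^r\to\mathbb R^r$ has a zero.
- **John.** A nonempty compact convex set $C\subset\mathbb R^D$ contains a possibly degenerate ellipsoid whose dilation by $D$ about its center contains $C$.
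- **Grünbaum.** A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
- **Prékopa.** Marginals of log-concave functions are log-concave.
- **Vapnik–Chervonenkis.** Suppose a class of binary functions has at most $\Pi$ patterns on any $N$ points. Its expected uniform deviation on $N$ i.i.d. samples is at most $2\sqrt{2\log(2\Pi)/N}$. Half-spaces in $\mathbb R^D$ have at most $(N+1)^{D+1}$ patterns.

The assumptions on $g$ have two consequences. First, each $p_v$ is log-concave on $\mathbb R^D$, because it is a product of terms $g(\pm(\langle w,x\rangle+b))$. Second, $g$ is strictly increasing where $0<g<1$, since otherwise the concave function $\log g$ would attain its maximum there. Thus $g^{-1}$ is continuous on $(0,1)$, and $g^{-1}(1-s)=-g^{-1}(s)$.

For a tuple $m=(m_1,\dots,m_K)$ of finite nonnegative measures, let $|m|$ be their total mass and let $m(p)=(m_k(p))_k$. Define the *overlaps*
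$$O_m(\mathcal T)=\sum_l\min_km_k(p_l),\qquad O_m(f)=\sum_{z=0,1}\min_km_k(f_z).$$
Then $\Delta(\mathcal T)=1-O_\mu(\mathcal T)$ and $\mathrm{DP}(f)=1-O_\mu(f)$.

To impose (1) for $m$, choose for each $z$ a set of $K-1$ linear forms on $\mathbb R^K$ whose common kernel is a line containing $m(f_z)$. Composing them with $p\mapsto m(pf_z)$ gives $2K-2$ signed measures of total mass zero. If these all vanish on $p_v$, then (1) holds. When $m(f_z)=0$, it holds automatically. For a tree with balanced leaves, proportionality gives
$$\sum_l\min_km_k(p_lf_z)=\min_km_k(f_z),\qquad z=0,1.\tag{2}$$

### A.2 Proof of Lemma 1

Put $o_v=\min_k\mu_k(p_v)$. For any groups $j$ and $k$,
$$\mu_k(F)-\mu_j(F)\le\sum_l\theta_l\big(\mu_k(p_l)-o_l\big)\le\Delta.$$
If $v$ has children $v'$ and $v''$, then $o_{v'}+o_{v''}\ge o_v(1-\mathrm{gap}(v))$. Telescoping gives $\Delta\le\sum_vo_v\,\mathrm{gap}(v)$, and the $o_v$ at each depth sum to at most 1. If $\Delta=0$, all groups have the same leaf law, so all gaps vanish.

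For the converse, let $U_v$ be the sum of $o_l$ over the leaves below $v$, and let $X_v=\sum_k(\mu_k(p_v)-U_v)$. Let $v'$ be the left child of $v$. If $U_v>0$, the probability that group $k$ moves left from $v$ differs from $U_{v'}/U_v$ by at most $(\mu_k(p_v)-U_v)/U_v$. Hence $\mathrm{gap}(v)>\epsilon$ implies $U_v\le X_v/\epsilon$, which also holds when $U_v=0$. It follows that $\mu_k(p_v)\le2X_v/\epsilon$.

Turn each topmost node with gap above $\epsilon$ into a leaf. These nodes have disjoint subtrees, so their values $X_v$ sum to at most $K\Delta$. The remaining gaps are unchanged. ∎

### A.3 Proof of Lemma 2

Let $\eta=\rho/(10D^2)$. We assign a compact convex cell to each node, starting with $B$ at the root. A node becomes a leaf when its cell is empty or lies within $\rho$ of an $r$-flat.

**Choosing a split.** Let $v$ be any other node, with cell $C$. The John ellipsoid of $C$ has at least $r+1$ semi-axes longer than $\rho/D$. Otherwise $C$ would lie within $\rho$ of the flat through its $r$ longest axes. Let $E$ be the span of $r+1$ such axes. Then $C$ has width at least $2\rho/D$ in every unit direction of $E$.

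Let $c$ be the centroid of $Q=C+\eta B$. For a unit vector $u\in E$, set
$$n_u(x)=g(\Lambda\langle u,x-c\rangle),$$
where $\Lambda>0$ is chosen below. By induction, $\nu_j(p_v)=0$ for all $j$. Since $n_{-u}=1-n_u$, the continuous map $u\mapsto(\nu_j(p_vn_u))_{j\le r}$ is odd. Take a zero $u$ and use $n_u$ as the gate. Both children then satisfy property 1. Give the left and right children the cells
$$C^\pm=C\cap\{x:\pm\langle u,x-c\rangle\ge-\eta\}.$$

**Bounding the height.** We have
$$C^\pm+\eta B\subseteq Q\cap\{x:\pm\langle u,x-c\rangle\ge-2\eta\}.$$
Let $A$ be the largest volume of a section of $Q$ orthogonal to $u$. Consider the two cones from that section to the extreme points of $Q$ in directions $\pm u$. They give $\mathrm{vol}\,Q\ge A\cdot(2\rho/D)/D$. A slab of thickness $2\eta$ therefore contains at most a fraction $\eta D^2/\rho=1/10$ of $Q$. By Grünbaum's inequality,
$$\mathrm{vol}(C^\pm+\eta B)\le\big(1-\tfrac1e+\tfrac1{10}\big)\mathrm{vol}\,Q\le\tfrac34\,\mathrm{vol}(C+\eta B).$$
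This volume starts at $(1+\eta)^D\mathrm{vol}\,B$, and it is at least $\eta^D\mathrm{vol}\,B$ for a nonempty cell. The height is thus at most $h=1+D\log_{4/3}(1+1/\eta)$. This bound holds for every $\Lambda$ and every choice of unit vectors $u\in E$.

**Staying in the cells.** An input in $C$ moves to a child whose cell excludes it with probability at most $g(-\Lambda\eta)$. Choosing $\Lambda$ so that $h\,g(-\Lambda\eta)\le\delta$ gives property 3. For saturating $g$, we can make $g(-\Lambda\eta)=0$. ∎

### A.4 Proof of Theorem 1

We first show that the flats of Lemma 2 contain few points of $M$. An *affine dependence* on a finite set $V$ is a vector $\lambda\in\mathbb R^V$ with $\sum_x\lambda_x=0$ and $\sum_x\lambda_xx=0$.

**Lemma 3.** *Let $M$ be $K$-identifying. On any $V\subseteq M$ with $|V|\le2K+1$, the affine dependences form a space of dimension at most one. A nonzero dependence has at least $K+1$ entries of one strict sign. Every $(2K-2)$-flat contains at most $2K$ points of $M$.*

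*Proof.* Suppose a nonzero dependence had at most $K$ positive and at most $K$ negative entries. Its normalized positive and negative parts would then violate Definition 3. So it has $K+1$ positive entries or $K+1$ negative entries, and it cannot have both.

These two conditions are open and are exchanged by $\lambda\mapsto-\lambda$. They disconnect the set of nonzero dependences, which is impossible in dimension two or more. Finally, $2K+1$ points in a $(2K-2)$-flat would have at least two independent dependences. ∎

Next we solve the problem on such sets. The difficulty is that $f$ need not be close to any single gate.

**Lemma 4.** *Let $M$ be $K$-identifying, and let $m$ be supported on $V\subseteq M$ with $|V|\le2K$. For every classifier $f$, there is a sequence of trees with $F\to f$ on $V$ and $O_m(\mathcal T)\to O_m(f)$.*

*Proof.* Let $\mathcal R\subseteq[0,1]^V$ be the closure of the set of gates restricted to $V$. By continuity, it suffices to achieve both equalities with one finite tree whose gates lie in $\mathcal R$.

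On an affinely independent subset of $V$, elements of $\mathcal R$ take arbitrary values. So if $V$ is affinely independent, we use the single gate $f$. Otherwise, let $\lambda$ span the dependences, with its sign chosen so that $P=\{x:\lambda_x>0\}$ has at least $K+1$ points. A function $\ell$ on $V$ is the restriction of an affine function exactly when $\sum_x\lambda_x\ell(x)=0$. This gives two facts.

**(R1)** *Every continuous path in $[0,1]^V$ from a point $n$ to $1-n$ meets $\mathcal R$.* Shrink the path slightly toward the constant $1/2$. The continuous function $n'\mapsto\sum_x\lambda_xg^{-1}(n'(x))$ takes opposite values at the two ends, so the shrunken path contains a gate. Let the shrinkage tend to zero and use compactness.

**(R2)** *If $n(x)=0$ and $n(x')=1$ for some $x,x'\in P$, then $n\in\mathcal R$.* At the other points, fix values of $\ell$ so that $g\circ\ell$ is as close to $n$ as desired. Let $\ell(x)\to-\infty$. The equation $\sum\lambda\ell=0$ then forces $\ell(x')\to+\infty$.

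We now build the tree. Each node carries nonnegative functions $(\alpha,\beta)$ on $V$, which are the parts of $p_v$ that will be accepted and rejected. We maintain
$$p_v=\alpha+\beta,\qquad m(\alpha)\in\mathbb R\,m(f),\qquad m(\beta)\in\mathbb R\,m(1-f).$$
The root carries $(f,1-f)$, and the pairs at two siblings sum to the pair at their parent. There are three cases.

*Case 1: $\alpha=0$ or $\beta=0$.* Make the node a leaf, with value 0 if $\alpha=0$ and value 1 otherwise.

*Case 2: both are nonzero, and both supports have at most $K$ points.* Choose $x\in P\setminus\mathrm{supp}\,\alpha$ and $x'\in P\setminus\mathrm{supp}\,\beta$. We claim that some $n\in\mathcal R$ satisfies $n\cdot(\alpha+\beta)=\alpha$. If $x\ne x'$, we may take $n(x)=0$ and $n(x')=1$, so (R2) applies. If $x=x'$, then $\alpha+\beta$ is supported on the affinely independent set $V\setminus\{x\}$. The claim follows, and the children carry $(\alpha,0)$ and $(0,\beta)$.

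*Case 3: both are nonzero, and one support has at least $K+1$ points.* Consider pairs $\gamma=(\gamma_1,\gamma_0)$ of real functions on $\mathrm{supp}\,\alpha$ and $\mathrm{supp}\,\beta$ such that
$$m(\gamma_1\alpha)\in\mathbb R\,m(\alpha),\qquad m(\gamma_0\beta)\in\mathbb R\,m(\beta).$$
Each component is subject to at most $K-1$ linear conditions, and constants satisfy them. These pairs therefore form a space of dimension at least $2+1=3$. Choose a plane in it that does not contain the pair $(1,1)$.

For $\gamma$ on the unit circle of this plane, set
$$\bar\gamma=\frac{\gamma-\min\gamma}{\max\gamma-\min\gamma},\qquad n_\gamma=\frac{\bar\gamma_1\alpha+\bar\gamma_0\beta}{\alpha+\beta}.$$
Here the minimum and maximum range over both components, and $n_\gamma=1/2$ where $\alpha+\beta=0$. The map $\gamma\mapsto n_\gamma$ is continuous, and $n_{-\gamma}=1-n_\gamma$. By (R1), some $n_\gamma$ lies in $\mathcal R$. Use it as the gate, and give the children the pairs
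$$(\bar\gamma_1\alpha,\ \bar\gamma_0\beta)\qquad\text{and}\qquad\big((1-\bar\gamma_1)\alpha,\ (1-\bar\gamma_0)\beta\big).$$
The invariant is preserved. Since $\bar\gamma$ attains both 0 and 1, the quantity $|\mathrm{supp}\,\alpha|+|\mathrm{supp}\,\beta|$ decreases in both children.

The construction therefore terminates. Each leaf of value 1 has $p_l=\alpha_l$, and these functions sum to $f$. Hence $F=f$. At the leaves of value $z$, the vectors $m(p_l)$ are nonnegative multiples of $m(f_z)$ and sum to $m(f_z)$. Hence $O_m(\mathcal T)=O_m(f)$. ∎

**Proof of Theorem 1(a).** Let $\epsilon\in(0,1)$. By Lusin's theorem, there is a compact set $M_0\subseteq M$ on which $f$ is continuous and which has mass at least $1-\epsilon$ under every $\mu_k$. Rescale so that $M_0\subseteq B$. For tuples $m$ on $M_0$, define
$$J_m(\mathcal T)=\big(O_m(f)-O_m(\mathcal T)\big)_++\sum_km_k(|F-f|).$$
For a fixed tree, $J_m$ is weakly continuous and positively homogeneous in $m$. It is at most $2|m|$.

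*Claim. There is $\rho\in(0,1)$ with the following property. If all but a fraction $\rho$ of the mass of $m$ lies within $\rho$ of some $(2K-2)$-flat, then some tree has $J_m\le\epsilon|m|$.*

Suppose not. Take counterexamples $m^{(i)}$ of total mass 1 with $\rho_i\to0$. Along a subsequence, the measures converge weakly to some $m$. The flats meet a fixed bounded set, so we may assume that they converge as well. The limit $m$ is supported on the intersection of $M_0$ with a $(2K-2)$-flat. By Lemmas 3 and 4, some tree has $J_m<\epsilon$. The same tree has $J_{m^{(i)}}<\epsilon$ for large $i$, which is a contradiction.

Now let $m$ be the restriction of $\mu$ to $M_0$. Apply Lemma 2 to the $2K-2$ balance constraints for $m$, with this $\rho$ and with $\delta=\rho\epsilon$. At leaf $l$, let $m^l=(p_lm_k)_k$. Call the leaf *bad* if more than a fraction $\rho$ of the mass of $m^l$ lies outside $C_l$. By property 3, the bad leaves have total mass at most $K\epsilon$.

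Attach the tree $\mathcal T_l$ given by the claim at each leaf that is not bad, and attach any tree at the others. By (2), $\sum_lO_{m^l}(f)=O_m(f)$. The combined tree has $O_m(\mathcal T)=\sum_lO_{m^l}(\mathcal T_l)$ and $|F-f|\le\sum_lp_l|F_l-f|$. Therefore
$$J_m(\mathcal T)\le\sum_lJ_{m^l}(\mathcal T_l)\le3K\epsilon.$$

Restoring the mass outside $M_0$ cannot decrease $O(\mathcal T)$. It increases $O(f)$ by at most $2\epsilon$, and each group's error by at most $\epsilon$. Thus $\Delta\le\mathrm{DP}(f)+(3K+2)\epsilon$ and $\mathrm{err}\le4\epsilon$. Since $\epsilon$ is arbitrary, the first assertion follows.

If $\mathrm{DP}(f)=0$, first obtain $\mathrm{err}\le\epsilon/2$ and $\Delta\le\epsilon^2/(4K)$. Then prune by Lemma 1. Pruning merges leaves, so it does not increase $\Delta$. ∎

**Proof of Theorem 1(b).** Take two distinct measures that violate Definition 3, cancel their common part, and renormalize. This gives disjoint sets $S,T\subseteq M$, each with at most $K$ points, and a point $x_*\in\mathrm{conv}\,S\cap\mathrm{conv}\,T$. List the sets as $s_1,\dots,s_K$ and $t_1,\dots,t_K$, with repetition if needed. Let $\mu_k$ be uniform on $\{s_k,t_k\}$, and let $f=\mathbf 1_S$. Then $\mathrm{DP}(f)=0$.

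Fix any tree and put $o_l=\min_k\mu_k(p_l)$. Log-concavity gives
$$p_l(x_*)\ge\min_kp_l(s_k)\ge2o_l-\sum_kp_l(t_k),$$
$$p_l(x_*)\ge\min_kp_l(t_k)\ge2o_l-\sum_kp_l(s_k).$$
Multiply these inequalities by $\theta_l$ and $1-\theta_l$ respectively, add them, and sum over the leaves:
$$1\ge2(1-\Delta)-\sum_k\big(F(t_k)+1-F(s_k)\big)=2-2\Delta-2K\,\mathrm{err}.$$
This proves the first bound.

Now suppose that $x_0\in M$ lies strictly between $x_{-1},x_1\in M$. Let group 1 be uniform on $\{x_{-1},x_0\}$, and let every other group be uniform on $\{x_1,x_0\}$. Set $f(x_t)=|t|$, so that $\mathrm{DP}(f)=0$.

Let $Q_t$ be the leaf law of $x_t$. Then $\mathrm{TV}(Q_{-1},Q_1)=2\Delta$, and log-concavity gives
$$Q_0\ge\min\{Q_{-1},Q_1\}.\tag{3}$$
It follows that $\mathrm{TV}(Q_0,Q_{\pm1})\le2\Delta$. Each group therefore has error
$$\tfrac12\big(Q_0(\theta)+1-Q_{\pm1}(\theta)\big)\ge\tfrac12-\Delta.\qquad∎$$

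### A.5 Proof of Theorem 2

**(a)** Fix a Lipschitz map $\phi$; such maps are dense. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^D$ of degree at most $2K-1$. The perturbation $\phi+\psi$, with $\psi\in\mathcal P$, fails the required property only if
$$\sum_{i=1}^{2K}\lambda_i(\phi+\psi)(u_i)=0$$
for some distinct points $u_i$ and some unit vector $\lambda$ whose entries sum to zero.

The parameters $(u,\lambda)$ have dimension $2Kd+2K-2<D$. For each choice of them, Lagrange interpolation shows that the equation imposes $D$ independent affine conditions on $\psi$. Solve locally for $D$ coordinates of $\psi$. This covers the failing $\psi$ by countably many Lipschitz images of sets of dimension below $\dim\mathcal P$. They form a null set, so the property is dense.

For each integer $j$, the property restricted to tuples with pairwise distances at least $1/j$ is open, by compactness. The full property is therefore residual. It implies Definition 3, because a violation of that definition is an affine dependence among at most $2K$ points.

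**(b)** Fix a map $\phi_0$ and $\epsilon>0$. Take a cube on which $\phi_0$ stays within $\epsilon$ of a point $y$. In its interior, take $2K$ disjoint closed cubes $U_i$ with centers $c_i$.

Choose distinct vectors $v_1,\dots,v_{2K}$ such that the first $K$ sum to zero, the last $K$ sum to zero, and together they span dimension $\min\{D,2K-2\}$. Since $D\le2Kd+2K-2$, we can choose matrices $A_i\in\mathbb R^{D\times d}$ whose columns, together with the $v_i$, span $\mathbb R^D$. On $U_i$, set
$$\phi(u)=y+v_i+A_i(u-c_i).$$
Scale down the $v_i$, and then the $A_i$, until the sets $\phi(U_i)$ are disjoint and within $\epsilon$ of $y$. Extend $\phi$ continuously so that it stays within $2\epsilon$ of $\phi_0$.

For $u_i\in U_i$ and probability vectors $\alpha,\beta\in\mathbb R^K$, define
$$\Psi(u,\alpha,\beta)=\sum_{i\le K}\alpha_i\phi(u_i)-\sum_{i\le K}\beta_i\phi(u_{K+i}).$$
At the centers and the uniform weights, $\Psi$ vanishes and has a surjective derivative. Its restriction to a suitable small $D$-dimensional ball therefore has degree $\pm1$ at zero. For every map uniformly close to $\phi$, a zero persists and the images of the $U_i$ remain disjoint. That zero violates Definition 3.

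**(c)** If $q\ge2K-1$, interpolation shows that every $2K$ points of the image are affinely independent. If $q\le2K-2$, take $2K$ equally spaced collinear points in the cube. The finite difference of order $2K-1$ on them annihilates all polynomials of degree at most $q$. It has $K$ positive and $K$ negative coefficients, which violates Definition 3. ∎

### A.6 Proof of Theorem 3

**Height $O(D\log(2D/\kappa))$.** Apply Lemma 2 to the balance constraints, with $r=2K-2$ and $\rho=\kappa/4$. Fix a leaf $l$. Let $S_l$ and $T_l$ be the points of $M\cap C_l$ with labels 1 and 0, and let $H$ be the orthogonal projection onto the leaf's flat.

Suppose both sets are nonempty, and take $w\in\mathrm{conv}\,H(S_l)-\mathrm{conv}\,H(T_l)$. In coordinates on the flat, $(w,1,1)$ is a nonnegative combination of the vectors $(Hs,1,0)$ and $(-Ht,0,1)$. These vectors lie in a space of dimension at most $2K$. By Carathéodory's theorem for cones, at most $2K$ of them suffice.

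Undoing the projection moves each of these points by at most $\rho$. Definition 4 then gives $\|w\|\ge\kappa-2\rho=\kappa/2$. Since $H$ is a contraction,
$$\mathrm{dist}(\mathrm{conv}\,S_l,\mathrm{conv}\,T_l)\ge\kappa/2.\tag{4}$$

Suppose $g$ is saturating, and take $\delta=0$. By (4), some gate $n_l$ equals $f$ on $M\cap C_l$. If one class is empty, a constant gate does. Attach this gate at $l$, with leaf values 1 and 0. Since $p_l$ vanishes on $B\setminus C_l$, the new leaves are reached with probabilities $p_lf$ and $p_l(1-f)$ on $M$. Hence $F=f$. Condition (1) gives the conditional independence, and (2) gives $\Delta=\mathrm{DP}(f)$. The statement about gaps follows from Lemma 1.

For general $g$, take $\delta>0$ and choose $n_l$ within $\delta$ of $f$ on $M\cap C_l$. Then $\sum_lp_l|n_l-f|\le2\delta$ on $M$. Thus $|F-f|\le2\delta$ and, by (2), $\Delta\le\mathrm{DP}(f)+4K\delta$.

**Reducing the dimension.** Let $D'=\lceil10K(d+1)\rceil+1$. We are done unless $D>D'$, so assume this. Set $t=\kappa/(4D)$ and $s=t\kappa/(32D^2)$. Then $3/s\le t^{-5}$.

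Let $W$ be the union of the sets $\mathrm{conv}\,S-\mathrm{conv}\,T$ in Definition 4. Each element of $W$ has norm at least $\kappa$ and has the form $\sum_{i\le2K}c_ix_i$, with $|c_i|\le1$ and $x_i\in M$. Cover the coefficients and the points at scale $s$. This divides $W$ into at most
$$(3/s)^{2K(d+1)}\le t^{-10K(d+1)}$$
parts, each of diameter at most $8Ks$. Pick one representative from each nonempty part.

Let $G$ be a $D'\times D$ standard Gaussian matrix. Each representative $w$ satisfies $\Pr(\|Gw\|\le t\kappa)\le t^{D'}$. So some representative has $\|Gw\|\le t\kappa$ with probability at most $t\le1/4$. Markov's inequality for the squared Frobenius norm gives $\Pr(\|G\|>2D)\le1/4$. Fix $G$ outside both events. For all $w\in W$,
$$\|Gw\|\ge t\kappa-16DKs\ge t\kappa/2.$$

The map $x\mapsto Gx/(2D)$ sends $M$ into the unit ball of $\mathbb R^{D'}$. The closures of the two projected classes are $(2K,\kappa^2/(16D^2))$-separable. Apply the first part there, and compose each gate with this linear map. The resulting height is $O(Kd\log(2D/\kappa))$. ∎

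### A.7 Proof of Theorem 4

For $t\in\{-1,0,1\}$, let $P_t$ be the law of $(t/2,\xi/2)$, where $\xi$ is uniform on the unit ball of $\mathbb R^{D-1}$. Draw $N=\lceil\kappa^{-D/8}\rceil$ independent points from each $P_t$. Let $\hat P_t$ be their empirical laws, and let $M$ be the set of all $3N$ points. Define
$$\mu_1=\tfrac12(\hat P_{-1}+\hat P_0),\qquad\mu_2=\tfrac12(\hat P_1+\hat P_0),\qquad f=|t|.$$
Then $\mathrm{DP}(f)=0$, and two thresholds on the first coordinate compute $f$. We show that the other properties hold with probability tending to one as $D\to\infty$, uniformly in $\kappa\le1/32$.

**Separability.** Let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. The probability that $\xi$ lies within $4\kappa$ of a fixed 2-flat is at most
$$\pi\,\omega_{D-3}(4\kappa)^{D-3}/\omega_{D-1}\le D(4\kappa)^{D-3}.$$
So the probability that some sampled $\xi_i$ lies within $4\kappa$ of the affine hull of three others is at most
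$$(3N)^4D(4\kappa)^{D-3}\le6^4D\,4^{D-3}\kappa^{D/2-3}\to0.$$

Suppose this does not occur. A difference of convex combinations in Definition 4 has the form $\sum_{i\le4}\lambda_ix_i$, with distinct points $x_i$, $\sum\lambda_i=0$ and $\sum|\lambda_i|=2$. Some $|\lambda_i|$ is at least $1/2$. Hence $\|\sum\lambda_i\xi_i\|\ge2\kappa$, and so $\|\sum\lambda_ix_i\|\ge\kappa$.

**Small trees cannot distinguish $\hat P_t$ from $P_t$.** Let $L=\lfloor\sqrt N\rfloor$. Hard oblique trees with binary leaves and at most $L$ leaves have at most $8^L(N+1)^{(D+1)L}$ patterns on $N$ points. Their expected uniform deviation is therefore
$$O\Big(\sqrt{DN^{-1/2}\log N}\Big)\to0.$$

A soft tree is an average of hard trees of the same shape. To see this, draw at each node an independent threshold with distribution function $g$, and round the leaf values randomly. Thus, with probability tending to one,
$$|\hat P_t(F)-P_t(F)|\le0.005$$
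for all three values of $t$ and all soft trees with at most $L$ leaves.

For two groups, $\Delta$ is the maximum of $\mu_1(F)-\mu_2(F)$ over the choice of leaf values. Replacing each $\hat P_t$ by $P_t$ therefore changes each of $\mathrm{err}$ and $\Delta$ by at most $0.005$.

**Every tree fails under $P_t$.** By Prékopa's theorem, $t\mapsto\mathbb E_\xi\,p_l(t/2,\xi/2)$ is log-concave on $\mathbb R$. The leaf laws under $P_t$ thus satisfy (3). The calculation following (3) gives $\mathrm{err}+\Delta\ge1/2$.

Under the empirical laws, every tree with at most $L$ leaves consequently has $\mathrm{err}+\Delta\ge0.49$. This includes all trees with at most $\kappa^{-D/16}$ leaves. For a forest, both quantities are averages over its members. ∎

### A.8 Proof of Proposition 1

Follow the proof of Lemma 2 with $r=2K-2$, $\rho=\kappa/4$ and $\Lambda=1/\eta$. The height bound, property 3 with $\delta=0$, and inequality (4) hold for any choice of directions $u\in E$. Each cell is determined by the gates above it. Let $L=(2D/\kappa)^{O(D)}$ bound the number of nodes, and put $\zeta=\epsilon/(10L)$.

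Each node tests a finite list of candidates in turn, using a fresh block of the stream for each. It retains only the best candidate so far. Assume for now that every running average is within $\zeta$ of its expectation at the end of its block.

**Localization nodes.** Test the directions in an $(\eta\zeta/3)$-net of the unit sphere of $E$. For each direction, estimate the $2K$ numbers
$$e_{k,z}(u)=\mu_k\big(p_vf_z(2n_u-1)\big).$$
Keep the direction with the smallest estimated *spread*, defined as $\max_z(\max_ke_{k,z}-\min_ke_{k,z})$.

The map $u\mapsto(e_{k,z}-e_{1,z})_{k\ge2,\,z}$ is continuous and odd, so some direction has spread zero. Each $e_{k,z}$ is $(3/\eta)$-Lipschitz. Some net point therefore has spread at most $2\zeta$, and the chosen one has true spread at most $6\zeta$.

The two children have masses $\frac12(\mu_k(p_vf_z)\pm e_{k,z})$. So each split decreases
$$\sum_l\sum_z\min_k\mu_k(p_lf_z)$$
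by at most $6\zeta$. At the root, this sum equals $1-\mathrm{DP}(f)$.

**Final gates.** Test gates of slope $8/\kappa$, with unit normals and offsets in $[-2,2]$ taken from $(\kappa/16)$-nets. By (4), one of them equals $f$ on $M\cap C_l$. Keep the gate with the smallest estimate of $\max_k\mu_k(p_l|n-f|)$. Its true value is at most $2\zeta$, so it loses at most $4\zeta$ of overlap.

Summing over the nodes gives $\mathrm{err}\le2L\zeta\le\epsilon$ and $\Delta\le\mathrm{DP}(f)+10L\zeta=\mathrm{DP}(f)+\epsilon$.

**Stream length.** The number of tests is at most
$$R=L\big((9/(\eta\zeta))^{2K-1}+(100/\kappa)^{D+1}\big).$$
By Hoeffding's inequality, $O(\zeta^{-2}\log(KR/\delta))$ samples per group in each block make all estimates accurate with probability at least $1-\delta$. In expectation, collecting them takes at most $K/\pi$ times that many rounds. Multiplying by $R$ gives the stated bound. ∎
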